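# The Dimension Needed to Generate Random Rankings by Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $D$ be the least dimension in which pairwise linear discriminant analysis of $m$ populations can generate $N$ given rankings. We study $D$ for independent, uniformly distributed rankings; all statements hold with probability tending to one as $m\to\infty$. For every $N$, the saving $\min(N,m)-D$ is $O((m^2\log m)^{1/3})$. If $N\sim\beta m/\log m$ with $\beta>0$ not an integer, then $D=N-1-\lfloor\beta\rfloor$ exactly. If $N=\lfloor m^\alpha\rfloor$ with $1<\alpha<2$, then $D=m-t\log m+O(\log\log m)$, where $t\in(0,1)$ solves $t-t\log t=2-\alpha$. The full dimension $m-1$ becomes necessary at $N=m^2$, up to logarithmic factors. When $N/m$ tends to a positive constant other than one, the saving is of order $\log m$. For $N=m$ it is at least of order $\sqrt m$, and there we do not determine its exact order.

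*Key Words and Phrases:* arrangement of hyperplanes, cycle lemma, determinantal variety, Euclidean preferences, ideal point model, monotone rank, random permutation, ranking, Stirling numbers.

## 1 Introduction

Suppose $m$ normal populations in $\mathbb R^n$ have means $\mu_1,\dots,\mu_m$ and the identity covariance matrix. Applied to every pair of populations, Fisher's rule orders them by their distances from a test point $x$. A ranking $(i_1,\dots,i_m)$ is said to be *generated* if
$$\|x-\mu_{i_1}\|<\cdots<\|x-\mu_{i_m}\|$$
for some $x\in\mathbb R^n$.

For given means in general position, Kamiya and Takemura (1997, 2002) determined how many rankings are generated and which ones they are. The number is $\mathcal S^m_{m-n}+\cdots+\mathcal S^m_m$, where $\mathcal S^m_j$ counts the permutations of $m$ letters with $j$ cycles (see also Good and Tideman (1977)). Their 2002 paper ends with the inverse problem of recognizing the sets of this size that can be generated. For a collection of any size, the inverse problem reads:

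**(Q)** Given rankings $\sigma_1,\dots,\sigma_N$, what is the least dimension $D$ in which some choice of means generates all of them?

In psychometrics, (Q) is the dimensionality problem of multidimensional unfolding, posed by Bennett and Hays (1960). In social choice theory, it asks how restrictive Euclidean preferences are. No simple criterion can be expected for all inputs, since Peters (2017) proved that deciding $D\le n$ is complete for the existential theory of the reals for each fixed $n\ge2$.

Bogomolnaia and Laslier (2007) showed that $D\le\min(N,m-1)$, and that special collections come within one of this bound. Thorburn, Polukarov and Ventre (2023) asked what proportion of collections can be represented in a given dimension. They estimated the frequency of one cyclic obstruction, which is effective when the dimension is much smaller than $N$ and $m$. Counting sign patterns of polynomials, as Bilu and Linial (2005) did for orderings of distances, reaches dimensions proportional to $\min(N,m)$. That method loses a factor exponential in the number of parameters, and it supplies no representations.

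The present paper studies (Q) for almost all collections. For independent, uniformly distributed rankings, the following hold with probability tending to one as $m\to\infty$.

| Number of rankings | Dimension $D$ |
|---|---|
| any $N$ | $\min(N,m)-O((m^2\log m)^{1/3})$ |
| $N=o(m)$ | $N-(1+o(1))N(\log m)/m+O(1)$ |
| $N\sim\beta m/\log m$, $\beta>0$ not an integer | $N-1-\lfloor\beta\rfloor$ |
| $N\sim\lambda m$, $\lambda>0$, $\lambda\ne1$ | $\min(N,m)-\Theta(\log m)$ |
| $N=m+o(\sqrt m)$ | at most $m-c\sqrt m$, for a constant $c>0$ |
| $N=\lfloor m^\alpha\rfloor$, $1<\alpha<2$ | $m-t_\alpha\log m+O(\log\log m)$ |
| $N\ge m^2\log^3m$ | $m-1$ |

Here $t_\alpha\in(0,1)$ solves $t-t\log t=2-\alpha$. Thus, when $N/m$ stays away from one, a typical collection is within $O(\log m)$ dimensions of the worst one. The square case is an exception, and we locate its saving only between the exponents $1/2$ and $2/3$.

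The Stirling formula counts the chambers of the braid arrangement met by a fixed affine subspace. In (Q) the means may depend on the rankings, so we must instead count the chambers of a product of braid arrangements met by a determinantal variety. We attach a nearest point to each such chamber and show that the count is still governed by cycles of random permutations.

For linear problems, the connection between nearest points and cycles goes back to Spitzer (1956) and Miles (1959), and Klivans and Swartz (2011) extended it to general arrangements. Kabluchko, Vysotsky and Zaporozhets (2017) studied the chambers met by one generic subspace, including the transition at codimension $\log m$. The algebraic counting of critical points of a distance function is the subject of Draisma et al. (2016).

Section 2 restates (Q) in terms of matrices. Section 3 proves the counting inequality and gives matching constructions when $N/m$ tends to zero or infinity. Section 4 treats comparable $N$ and $m$, and Section 5 lists what remains open. Two technical proofs are in the Appendix.

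## 2 Preliminaries

Write $[m]=\{1,\dots,m\}$, and let $\mathbf 1$ be the vector of ones. The *chamber* of a ranking $\sigma=(i_1,\dots,i_m)$ is the open cone
$$C_\sigma=\{a\in\mathbb R^m:a_{i_1}>\cdots>a_{i_m}\}.$$
For a *profile* $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_N)$, let $C_{\boldsymbol\sigma}$ be the set of $N\times m$ matrices whose $r$th row lies in $C_{\sigma_r}$ for every $r$. Define a linear surjection onto the $(N-1)\times(m-1)$ matrices by
$$T(A)=(a_{ri}-a_{rm}-a_{Ni}+a_{Nm})_{r<N,\ i<m}.$$

**Lemma 2.1.** *(a) If $D\le n$, then some $A\in C_{\boldsymbol\sigma}$ has $\operatorname{rank}T(A)\le n$.*

*(b) If a linear subspace of dimension at most $n+1$ contains $\mathbf 1$ and meets every $C_{\sigma_r}$, then $D\le n$.*

**Proof.** A test point $x_r$ ranks the populations by decreasing values of
$$a_{ri}=\mu_i^Tx_r-\|\mu_i\|^2/2.\tag{2.1}$$
For these values $T(A)_{ri}=(x_r-x_N)^T(\mu_i-\mu_m)$, which proves (a). In (b), there are $\mu_i,x_r\in\mathbb R^n$ with $(\mu_i^Tx_r)_i\in C_{\sigma_r}$. A large multiple of $x_r$ then generates $\sigma_r$. This is the unbounded case of Theorem 3.1 of Kamiya and Takemura (2002). **Q.E.D.**

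Finitely many vectors *positively span* $\mathbb R^k$ if every vector is a nonnegative combination of them. The coefficients can then all be taken strictly positive, and the property survives small perturbations. We use two classical facts.

**Cycle Lemma** (Spitzer (1956)). *If $b$ real numbers have sum zero and no nonempty proper subfamily has sum zero, then exactly $(b-1)!$ of their orderings have all proper partial sums positive.*

**Wendel's Theorem** (Wendel (1962)). *Take $g\ge k$ vectors in $\mathbb R^k$, any $k$ of them linearly independent, and give them independent uniform signs. They fail to span $\mathbb R^k$ positively with probability $2^{1-g}\sum_{j<k}\binom{g-1}{j}$.*

For a tuple $\pi=(\pi_1,\dots,\pi_N)$ of partitions of $[m]$, let $X_\pi$ be the space of matrices whose $r$th row is constant on each block of $\pi_r$. Its dimension is $z(\pi)=\sum_r|\pi_r|$. Let $\Pi$ be the tuple of partitions into cycles of $N$ independent uniform permutations. Then
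$$\Pr(\Pi=\pi)=(m!)^{-N}\prod_r\prod_{B\in\pi_r}(|B|-1)!.\tag{2.2}$$
Put $h=1+1/2+\cdots+1/m$. The generating function of the Stirling numbers gives, for $s>0$,
$$\mathrm E\,s^{z(\Pi)}=\prod_{j=1}^m\Big(1+\frac{s-1}{j}\Big)^N\le e^{(s-1)Nh}.\tag{2.3}$$

The function $\varphi(t)=1-t+t\log t$ decreases from $1$ to $0$ on $[0,1]$. For an integer $1\le\kappa\le\log m$, define
$$N_\kappa=m^{1+\varphi(\kappa/\log m)}=m^2\Big(\frac{\kappa}{e\log m}\Big)^{\kappa}.$$
Uniformly in this range (Hwang (1995)),
$$\frac{\mathcal S^m_\kappa}{m!}\sim\frac{(\log m)^{\kappa-1}}{m\,(\kappa-1)!\ \Gamma(1+(\kappa-1)/\log m)}.$$
By Stirling's formula it follows that
$$\mathcal S^m_\kappa/m!\ \ge\ c\,m/(N_\kappa\log m)\tag{2.4}$$
for an absolute constant $c>0$.

From now on $\sigma_1,\dots,\sigma_N$ are independent and uniform, $N=N(m)$, and $m$ is large. The abbreviation *whp* means "with probability tending to one as $m\to\infty$." Note that adding rankings cannot decrease $D$.

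## 3 Main results

For $0\le\rho\le\min(N,m)-2$, write
$$k=m-1-\rho,\qquad \ell=N-1-\rho,\qquad \delta=\min(k,\ell).$$
The set $V_\rho=\{A:\operatorname{rank}T(A)=\rho\}$ is a smooth manifold of codimension $k\ell$. For two $N\times m$ matrices $\Xi$ and $P$, put
$$M_{\rho,\pi}=X_\pi\cap(V_\rho+\Xi),\qquad f(A)=\|A-P\|^2/2.$$
We fix $\Xi$ and $P$ so that the following hold for all $\rho,\pi,\pi'$.

(G-1) $V_\rho+\Xi$ is transversal to $X_\pi$. Hence $M_{\rho,\pi}$ is empty or is a manifold of dimension $z(\pi)-k\ell$.

(G-2) All critical points of $f$ on $M_{\rho,\pi}$ are non-degenerate.

(G-3) If $X_\pi\subsetneq X_{\pi'}$, then no point of $M_{\rho,\pi}$ is critical for $f$ on $M_{\rho,\pi'}$.

Condition (G-1) holds for almost every $\Xi$, by Sard's theorem applied to the difference map on $X_\pi\times V_\rho$. Then (G-2) holds for almost every $P$ (Milnor (1963), Theorem 6.6). The matrices $P$ violating (G-3) form a smooth image of the normal bundle of $M_{\rho,\pi'}$ restricted to $M_{\rho,\pi}$. That bundle has dimension less than $Nm$, so they form a null set.

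Let $\nu_\rho(\pi)$ be the number of critical points of $f$ on $M_{\rho,\pi}$.

**Proposition 3.1.** *For $0\le n\le\min(N,m)-2$,*
$$\Pr(D\le n)\le\sum_{\rho=0}^n\mathrm E\,\nu_\rho(\Pi).$$

**Proof.** Suppose $\boldsymbol\sigma$ has $D\le n$, and take $A$ from Lemma 2.1(a). For large $\tau$ we have $\tau A+\Xi\in C_{\boldsymbol\sigma}$. So the closed set
$$\overline{C_{\boldsymbol\sigma}}\cap\bigcup_{\rho\le n}(V_\rho+\Xi)$$
is nonempty. Assign to $\boldsymbol\sigma$ a point $A^*$ minimizing $f$ on this set. Let $A^*\in V_\rho+\Xi$, and let $\pi$ record the ties in the rows of $A^*$. A neighborhood of $A^*$ in $X_\pi$ lies in $\overline{C_{\boldsymbol\sigma}}$, so $A^*$ is critical on $M_{\rho,\pi}$. By (2.2), it suffices to show that at most $\prod_r\prod_{B\in\pi_r}(|B|-1)!$ profiles are assigned to $A^*$.

By (G-1) there is a unique decomposition
$$A^*-P=\zeta+\eta,\qquad \zeta\text{ normal to }V_\rho+\Xi\text{ at }A^*,\qquad \eta\perp X_\pi.\tag{3.1}$$
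It depends on $A^*$ but not on $\boldsymbol\sigma$. The entries of $\eta$ sum to zero on each block. They do not sum to zero on a nonempty proper subset of a block. Otherwise, splitting that block would give a tuple $\pi'$ with $\eta\perp X_{\pi'}$, and $A^*$ would be critical on $M_{\rho,\pi'}$, contrary to (G-3).

The constraints of $\overline{C_{\boldsymbol\sigma}}$ active at $A^*$ are $a_{ri}\ge a_{ri'}$, where $i'$ immediately follows $i$ in $\sigma_r$ and both lie in one block of $\pi_r$. Their gradients form a basis of $X_\pi^\perp$. By (G-1), the Karush–Kuhn–Tucker conditions apply on the manifold $V_\rho+\Xi$, so the coefficients of $\eta$ in this basis are nonnegative. These coefficients are the proper partial sums of $\eta$ along each block, in the order $\sigma_r$.

The Cycle Lemma therefore leaves $(|B|-1)!$ possible orders inside each block $B$. The order of the blocks is determined by $A^*$. **Q.E.D.**

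The next proposition is proved in the Appendix.

**Proposition 3.2.** *Write $z=z(\pi)$.*

*(a) $\nu_\rho(\pi)=0$ unless $\sum_r\min(|\pi_r|-1,k)\ge k\ell$. In particular, $\nu_\rho(\pi)=0$ if $z<k\ell$.*

*(b) $\nu_\rho(\pi)\le2^{\rho\delta}\binom{k\ell+\rho\delta+z}{\rho\delta}$.*

*(c) $\nu_\rho(\pi)\le2^{-k\ell}e^{5\rho\delta x}(1+2/x)^z$ for every $0<x\le1/4$.*

We now derive the bounds on $D$, beginning with one that applies on both sides of $N=m$.

**(1)** *If $N/m\to0$ or $N/m\to\infty$, then for each $\varepsilon>0$, whp*
$$D\ge\min(N,m)-1-(1+\varepsilon)\frac{N\log m}{\max(N,m)}.$$

**Proof of (1).** Put $s=1+\varepsilon/2$, and consider those $\rho$ for which $\delta>(1+\varepsilon)N\log m/\max(N,m)$. Since $k\ell\ge\delta|N-m|$, we have $k\ell\ge sNh$ and $\rho\delta=o(k\ell)$, uniformly in these $\rho$.

For $0<u\le1$, use $\binom ab\le(1+u)^au^{-b}$ in Proposition 3.2(b). By (a), only $z\ge k\ell$ matters, and so
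$$\nu_\rho(\pi)\le(4/u)^{\rho\delta}(1+u)^{2z}s^{z-k\ell}.$$
Now (2.3) gives
$$\mathrm E\,\nu_\rho(\Pi)\le\exp\big\{k\ell\,[\,o(1)-\log s+(1+u)^2-1/s\,]\big\}.$$
Because $\log s>1-1/s$, a small fixed $u$ makes this at most $e^{-c\delta|N-m|}$ with $c>0$. The sum over $\delta\ge1$ tends to zero, and Proposition 3.1 finishes the proof. **Q.E.D.**

For $N<m$ we match (1) by running the nearest point argument in the opposite direction.

**Proposition 3.3.** *Fix $\varepsilon>0$. If $g\ge(1+\varepsilon)m/\log m$, then whp $C_{\sigma_1}+\cdots+C_{\sigma_g}=\mathbb R^m$.*

**Proof.** We work with $g\times m$ matrices. Let $S(A)$ be the sum of the rows of $A$, and call $\pi$ *spanning* if $S(X_\pi)=\mathbb R^m$. By Lemma 6.1 in the Appendix, $\Pi$ is spanning with probability $1-\theta$, where $\theta\to0$.

Take $v\in\mathbb R^m$ outside all proper subspaces of the form $S(X_\pi)$. The affine space $S^{-1}(v)$ meets $X_\pi$ exactly when $\pi$ is spanning, and then transversally. Choose $P$ so that (G-3) holds for these intersections.

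For spanning $\pi$, let $A_\pi$ minimize $f$ on $X_\pi\cap S^{-1}(v)$. By (G-3), its ties are exactly $\pi$. Decompose $A_\pi-P$ as in (3.1), with $S^{-1}(v)$ in place of $V_\rho+\Xi$. The Cycle Lemma gives $\prod_r\prod_{B\in\pi_r}(|B|-1)!$ profiles for which $A_\pi$ satisfies the Karush–Kuhn–Tucker conditions on $\overline{C_{\boldsymbol\sigma}}\cap S^{-1}(v)$. By strict convexity, $A_\pi$ is the unique minimizer for each of these profiles. Different $\pi$ therefore give different profiles.

By (2.2), the convex cone $K=\sum_r\overline{C_{\sigma_r}}$ satisfies $\Pr(v\in K)\ge1-\theta$ for almost every $v$. If $K\ne\mathbb R^m$, it lies in a halfspace and misses an independent standard normal $v$ with probability at least $1/2$. Thus $\Pr(K\ne\mathbb R^m)\le2\theta$. Finally, $\sum_rC_{\sigma_r}$ contains a translate of $K$. **Q.E.D.**

**(2-1)** *If $N\le m$, then for each $0<\varepsilon<1$, whp $D\le N-(1-\varepsilon)N(\log m)/m+1$.*

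**Proof of (2-1).** Let $g$ be the least even integer above $(1+\varepsilon/4)m/\log m$, and form $\lfloor N/g\rfloor$ disjoint groups of $g$ rankings. Call a group *successful* if one can choose $a_r\in C_{\sigma_r}$ so that the sum over its first half equals the sum over its second half. Reversing a ranking negates its chamber, so Proposition 3.3 shows that a group is successful with probability $1-o(1)$.

By Markov's inequality, whp at least $(1-\varepsilon/2)\lfloor N/g\rfloor$ groups are successful. In each of them, one row is an affine combination of the others. Lemma 2.1(b) gives the result. **Q.E.D.**

**(2-2)** *If $N(\log m)/m\to\beta\in(0,\infty)$ and $\beta$ is not an integer, then whp $D\le N-1-\lfloor\beta\rfloor$.*

**Proof of (2-2).** Set aside the first $s=\lceil m^{3/4}\rceil$ rankings. For small $\varepsilon$, the others contain $\lfloor\beta\rfloor$ groups as above, and whp all are successful. Their rows can then be chosen in an affine space of dimension $n_1=N-s-1-\lfloor\beta\rfloor$. Write these rows as
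$$a_{ri}=\mu_i^Tx_r+b_i,\qquad \mu_i,x_r\in\mathbb R^{n_1},\quad r>s.$$
We use $s$ further coordinates both to generate the reserved rankings and to bring the $b_i$ into the form required by (2.1). This step is an instance of ellipsoid fitting (Saunderson et al. (2012)).

Sample the reserved rankings as follows. Take independent uniform $\xi_1,\dots,\xi_m\in\{\pm1\}^s$, and let $\sigma_j$ sort the populations by decreasing $j$th coordinate, breaking ties uniformly at random.

We claim that whp the matrices $\xi_i\xi_i^T$ are linearly independent. Form as many disjoint sets of $\lceil2\sqrt m\rceil$ coordinates as possible. By counting dimensions, each set supports a nonzero quadratic form without square terms that vanishes at $\xi_1,\dots,\xi_{i-1}$. Given those vectors, the forms vanish at $\xi_i$ independently, each with probability at most $3/4$. So $\xi_i\xi_i^T$ lies in the span of its predecessors with probability at most $\exp(-cm^{1/4})$, and the claim follows.

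Perturb the $\xi_i$ to vectors $\tilde\xi_i$ whose $j$th coordinates are strictly ordered by $\sigma_j$, for every $j\le s$. For a small enough perturbation, linear independence persists and some symmetric $Q_0$ close to the identity satisfies $\tilde\xi_i^TQ_0\tilde\xi_i=s$ for all $i$. Choose also a symmetric $Q_1$ with $\tilde\xi_i^TQ_1\tilde\xi_i=-2b_i-\|\mu_i\|^2$ for all $i$. Then $Q=\tau Q_0+Q_1$ is positive definite for large $\tau$.

Place population $i$ at $(\mu_i,Q^{1/2}\tilde\xi_i)\in\mathbb R^{n_1+s}$. At the test point $(x_r,0)$, the values (2.1) are $a_{ri}-\tau s/2$, so $\sigma_r$ is generated for $r>s$. With $e_j$ the $j$th unit vector, a large multiple of $(0,Q^{-1/2}e_j)$ generates $\sigma_j$ for $j\le s$. **Q.E.D.**

We turn to $N>m$. In the next two statements, $\kappa=\kappa(m)$ is an integer with $1\le\kappa\le\log m$.

**(3-1)** *If $N\ge N_\kappa\log^4m$, then whp $D\ge m-\kappa$.*

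**Proof of (3-1).** We may assume $N=\lceil N_\kappa\log^4m\rceil$, so that $N/m\to\infty$ and $N\le m^3$. Apply Proposition 3.1 with $n=m-1-\kappa$. The terms with $k>2\log m$ have sum $o(1)$, by the proof of (1).

Let $\kappa\le k\le2\log m$. Proposition 3.2(b) gives $\nu_\rho(\pi)\le(4Nm)^{mk}=\exp(O(m\log^2m))$. By (a), $\nu_\rho(\pi)\neq0$ requires
$$\sum_r\max(k+1-|\pi_r|,0)\le k(N-\ell)\le2m\log m.$$
So at most $2m\log m$ of the $\pi_r$ can have exactly $\kappa$ blocks. For $\Pi$, the number of such $r$ is binomial, with mean at least $cm\log^3m$ by (2.4). Chernoff's bound yields
$$\mathrm E\,\nu_\rho(\Pi)\le\exp\{O(m\log^2m)-(c/8)\,m\log^3m\}.$$
These terms also have sum $o(1)$. **Q.E.D.**

**(3-2)** *If $N=o(N_\kappa/\log m)$, then whp $D\le m-1-\kappa$.*

**Proof of (3-2).** We construct means that generate most of the rankings, and then repair the rest by a much smaller perturbation.

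*Step 1: a criterion.* Suppose $w_1,\dots,w_m$ span $\mathbb R^\kappa$ and have sum zero. Then $K=\{a:\sum_ia_iw_i=0\}$ contains $\mathbf 1$ and has dimension $m-\kappa$. For $\sigma=(i_1,\dots,i_m)$, put $s_j=w_{i_1}+\cdots+w_{i_j}$ for $j<m$. Since
$$\sum_ia_iw_i=\sum_{j<m}(a_{i_j}-a_{i_{j+1}})s_j,$$
$K$ meets $C_\sigma$ whenever the $s_j$ positively span $\mathbb R^\kappa$. (Compare Lemma 3.1 of Kamiya, Takemura and Terao (2011) for $\kappa=1$.) By Lemma 2.1(b), it suffices to achieve this for every $\sigma_r$.

For $j\ge2$, let $\chi_j(\sigma)$ be $+1$ if $j$ precedes all of $1,\dots,j-1$, be $-1$ if it follows them all, and be $0$ otherwise. For uniform $\sigma$ these variables are independent, and each of the values $\pm1$ has probability $1/j$. We need three more terms.

- A set $H\subset[m]$ is *light* if $\sum_{j\in H}1/j<1/2$. Then $1,2\notin H$ and $|H|<m/2$.
- A ranking $\sigma$ is *$H$-bad* if the sequence $(\chi_j(\sigma))_{j\ge2,\,j\notin H}$, with zeros deleted, has fewer than $\kappa$ sign changes. This remains true when $H$ is enlarged.
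- The *end pair* of $\sigma$ is whichever of $\{i_1,i_2\}$ and $\{i_{m-1},i_m\}$ does not contain the least of these four labels.

*Step 2: the construction.* Suppose we have a light set $H$ and a set $R\subset[N]$ such that no $\sigma_r$ with $r\notin R$ is $H$-bad, while the end pairs of the $\sigma_r$ with $r\in R$ are distinct edges of a forest on $H$.

Let $u_j=(1,j,\dots,j^{\kappa-1})^T$. For small $\epsilon>0$, put
$$w_j=\epsilon^ju_j\quad(j\ge2,\ j\notin H),\qquad w_j=0\quad(j\in H),\qquad w_1=-\sum_{j\ge2}w_j.$$
Let $j\notin H$. If $\chi_j=+1$, the partial sum ending at population $j$ is $\epsilon^j(u_j+O(\epsilon))$. If $\chi_j=-1$, the one ending just before $j$ is $-\epsilon^j(u_j+O(\epsilon))$. Any $\kappa+1$ of the $u_j$, taken in order with alternating signs, positively span $\mathbb R^\kappa$, because their unique linear relation has alternating signs. So the criterion holds for all $r\notin R$ once $\epsilon$ is small. Fix such an $\epsilon$.

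For $r\in R$, the partial sums along $\sigma_r$ span $\mathbb R^\kappa$ linearly. Let $y_r$ be minus their sum. Together with $y_r$, they span positively. Since the end pairs form a forest, there are vectors $v_a$ $(a\in H)$ such that $v_a+v_b=\pm y_r$ whenever $\{a,b\}$ is the end pair of $\sigma_r$, $r\in R$. Here the sign is $+$ for a pair ranked first and $-$ for a pair ranked last.

Redefine $w_a=\tau v_a$ for $a\in H$, and adjust $w_1$ to keep the total zero. Now $\tau y_r$ is a partial sum along $\sigma_r$, and every partial sum has moved by $O(\tau)$. For small $\tau>0$, the criterion holds for all $r$.

*Step 3: one ranking.* We show that for every light $H$ and every pair $J$,
$$\Pr(\sigma\text{ is }H\text{-bad and has end pair }J)\le q:=\frac{50}{mN_\kappa}.\tag{3.2}$$
Put $t=\kappa/\log m$. Condition on $i_1,i_2,i_{m-1},i_m$, and let $b$ be the least of them. The relative order of $1,\dots,b-1$ is still uniform. Hence each $j\notin H$ with $3\le j<b$ produces a sign change with probability $1/j$, independently of the earlier ones. If $Y$ is the number of these changes, then
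$$\Pr(Y<\kappa)\le t^{1-\kappa}\,\mathrm E\,t^Y\le t^{1-\kappa}\exp\{-(1-t)(\log(b/3)-\tfrac12)\}\le5t^{1-\kappa}b^{t-1}.$$
A given $J$ and $b$ occur with probability at most $8/(m(m-1)(m-2))$. Since $\sum_{b\le m}b^{t-1}\le m^t/t$ and $t^{-\kappa}m^t=m^2/N_\kappa$, we obtain (3.2).

*Step 4: finding $H$ and $R$.* Start with $H=R=\emptyset$. As long as $H$ is light and some $\sigma_r$ with $r\notin R$ is $H$-bad, select the least such $r$, add it to $R$, and add its end pair to $H$.

We claim that given distinct indices $r_1,\dots,r_j$ are selected in this relative order, with given end pairs $J_1,\dots,J_j$, with probability at most $q^j$. To see this, run the procedure a second time with $r_j$ omitted, and let $H^*$ be the last light set of that run. The two runs agree until $r_j$ is selected. On the event in question, the second run therefore selects $r_1,\dots,r_{j-1}$ in order with their given pairs, and $\sigma_{r_j}$ is $H^*$-bad with end pair $J_j$. The second run is independent of $\sigma_{r_j}$, so (3.2) and induction prove the claim.

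Let $j_0=\lceil h\rceil$ and $\theta=Nqmj_0$. Our hypothesis says that $\theta\to0$. By the claim with $j=1$, the final value of $\sum_{a\in H}1/a$ has mean at most $Nqmh\le\theta$. So whp the final $H$ is light.

In the multigraph of selected pairs, the expected number of cycles of length $j$, for $2\le j\le j_0$, is at most $m^jN^jj!\,q^j\le\theta^j$. A longer cycle contains a path with $j_0$ edges, and the expected number of such paths is at most $m\theta^{j_0}=o(1)$. So whp the selected pairs are distinct edges of a forest, and Step 2 applies. **Q.E.D.**

We collect these statements in one theorem.

**Theorem 3.1.** *Let $D$ be the least dimension needed to generate $N=N(m)$ independent uniform rankings of $m$ populations.*

*(i) If $N/m\to0$, then for each $\varepsilon>0$, whp*
$$\Big|N-D-\frac{N\log m}{m}\Big|\le\varepsilon\,\frac{N\log m}{m}+1.$$
*If $N(\log m)/m\to\beta\in(0,\infty)$ with $\beta$ not an integer, then whp $D=N-1-\lfloor\beta\rfloor$.*

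*(ii) Let $1\le\kappa\le\log m$ be an integer. The probability that $D\le m-1-\kappa$ tends to one if $N=o(N_\kappa/\log m)$, and to zero if $N\ge N_\kappa\log^4m$.*

**Corollary 3.1.** *Suppose $N/m\to\infty$ and $\log N/\log m\to\alpha\in[1,2]$. Define $t_\alpha\in[0,1]$ by $\varphi(t_\alpha)=\alpha-1$. Then $(m-D)/\log m\to t_\alpha$ in probability. If $N=\lfloor m^\alpha\rfloor$ with $1<\alpha<2$ fixed, then whp*
$$D=m-t_\alpha\log m+O(\log\log m).$$

**Proof.** Apply (ii) with $\kappa=\lfloor(t_\alpha\pm\varepsilon)\log m\rfloor$. For $\alpha=1$ the lower bound on $D$ comes from (1) instead, and for $\alpha=2$ the upper bound is $D\le m-1$. For the last assertion, note that $\varphi'(t_\alpha)=\log t_\alpha<0$. So we may take $\kappa=\lfloor t_\alpha\log m\pm C\log\log m\rfloor$ with $C=C(\alpha)$ large. **Q.E.D.**

The case $\kappa=1$ of (ii) gives the following.

**Corollary 3.2.** *If $N=o(m^2/\log^2m)$, then whp $D\le m-2$. If $N\ge m^2\log^3m$, then whp $D=m-1$.*

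**Remark 3.1.** The least rank of a matrix in $C_{\boldsymbol\sigma}$ is the dimension needed in the ideal vector model. It is also known as the monotone rank (see Lienkaemper (2023)). By (2.1) and Lemma 2.1(b), it equals $D$ or $D+1$. So all our estimates apply, within one, to the monotone rank of a matrix with independent, identically distributed continuous entries.

## 4 Comparable numbers of rankings and populations

The proof of (1) used $\rho\delta=o(k\ell)$, which fails when $N$ and $m$ are comparable. In this range we use Proposition 3.2(c). Together with (2.3), it gives
$$\mathrm E\,\nu_\rho(\Pi)\le\exp\{-k\ell\log2+5\rho\delta x+2Nh/x\},\qquad0<x\le1/4.\tag{4.1}$$

**Theorem 4.1.** *(a) For every sequence $N=N(m)$, whp*
$$D\ge\min(N,m)-9(m^2\log m)^{1/3}.$$

*(b) If $N/m\to\lambda\in(0,\infty)$ with $\lambda\ne1$, then there is a constant $C_\lambda$ such that whp*
$$(\min(\lambda,1)-o(1))\log m\le\min(N,m)-D\le C_\lambda\log m.$$

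**Proof.** (a) By monotonicity we may assume $N\le m$. For $\delta\ge8(m^2h)^{1/3}$, take $x=\sqrt{h/\delta}$. The exponent in (4.1) is at most
$$-\delta^2\log2+7m\sqrt{\delta h}\le-\delta^2/3.$$
Sum over $\delta$ and apply Proposition 3.1.

(b) For some constant $0<\gamma\le1$ we have $k\ell\ge\delta|N-m|\ge\gamma m\delta$. Take $x=\gamma/20$. Then $5\rho\delta x\le k\ell/4$. Also $2Nh/x\le k\ell/4$ once $\delta$ exceeds a sufficiently large multiple of $\log m$. The corresponding terms (4.1) have sum $o(1)$, which proves the right-hand inequality.

The left-hand inequality follows from (2-1) if $\lambda<1$, and from (3-2) with $\kappa=\lfloor(1-\varepsilon)\log m\rfloor$ if $\lambda>1$. **Q.E.D.**

The assumption $\lambda\ne1$ cannot be removed.

**Theorem 4.2.** *There is an absolute constant $c>0$ such that, if $|N-m|=o(\sqrt m)$, then whp $D\le m-c\sqrt m$.*

**Proof.** We first find linear relations on the boundaries of the chambers, and then move them into the interiors.

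Reveal the first and last population of every ranking. For each of the first $\lfloor3m/4\rfloor$ rankings, join these two populations by an edge. This random graph has asymptotic mean degree $3/2$. A random graph with fixed mean degree above one whp contains a path of length linear in $m$ (Ajtai, Komlós and Szemerédi (1981)). So whp ours has a path with $c_0m$ vertices, where $c_0>0$ is absolute.

Put $g=\lceil\sqrt m\rceil$ and $q=\lfloor\min(c_0/4,1/5)\sqrt m\rfloor$. Cut from the path $q$ disjoint segments of $3g$ vertices each. For each segment choose two of the remaining rankings, one beginning with a population $a$ in its first third, and one beginning with a population $b$ in its last third. This is possible except with probability at most $2q(1-g/m)^{m/5}=o(1)$. The rankings giving the edges of the path between $a$ and $b$ will be called *links*. There are at least $g$ of them, and with the two chosen rankings they form a *group* $G$.

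For a link $\sigma_r=(i_1,\dots,i_m)$, put $d_r=e_{i_1}-e_{i_m}$. For the two other members of $G$, put $d_r=e_a$ and $d_r=e_b$. Then $d_r\in\overline{C_{\sigma_r}}$, and there are signs $\epsilon_r$ with
$$\sum_{r\in G}\epsilon_rd_r=0.\tag{4.2}$$
The $d_r$ with $r\in G$ span the coordinate subspace of the vertices from $a$ to $b$, which has dimension $|G|-1$.

Next reveal all rankings other than links. For each $r$ outside the groups in turn, choose $a_r\in C_{\sigma_r}$ outside the span of the $d$'s and the earlier $a$'s, unless that span is already $\mathbb R^m$. Let $K$ be spanned by $\mathbf 1$ and all these vectors. Then
$$\dim(\mathbb R^m/K)\le q+|N-m|\le g/4.$$

The orders of the middle $m-2$ populations of the links are still independent and uniform. The space $K$ contains the unit vectors of the first and last population of each link. Reversing the middle of a link therefore negates the image of its chamber in $\mathbb R^m/K$.

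Condition on the middle orders up to reversal, and choose vectors in general position from these open images. By Wendel's Theorem, the images of the cones $\epsilon_rC_{\sigma_r}$ of the links in a group have sum $\mathbb R^m/K$, except with probability exponentially small in $g$. (This is trivial if $K=\mathbb R^m$.) So whp every group admits vectors $y_r\in C_{\sigma_r}$ with
$$\sum_{r\in G}\epsilon_ry_r\in K.\tag{4.3}$$

Distinguish one member of each group, and put $a_r=d_r+\tau y_r$ for the other members. Let $K(\tau)$ be spanned by $\mathbf 1$ and the $N-q$ vectors $a_r$ now defined. By (4.2), $K(0)=K$. So we can write each sum (4.3) as a linear combination of the generators of $K(0)$.

Keep the coefficients of this combination, replace the generators by those of $K(\tau)$, and solve the resulting equation for the vector of the distinguished member $r$. The solution $y_r(\tau)$ tends to $y_r$, so it lies in $C_{\sigma_r}$ for small $\tau>0$. By (4.2), the vector $a_r=d_r+\tau y_r(\tau)$ belongs to $K(\tau)$.

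Thus $K(\tau)$ meets all $N$ chambers. Lemma 2.1(b) gives $D\le N-q$, and the theorem follows. **Q.E.D.**

## 5 Concluding remarks

We have shown that almost every profile needs nearly the largest possible dimension. When $N/m$ tends to zero or infinity, the small saving that remains is determined by the cycles of random permutations.

Three questions are left open. The main one is the order of $m-D$ for $N=m$, which Theorems 4.1 and 4.2 place between $m^{1/2}$ and $m^{2/3}\log^{1/3}m$. The second is whether $(\min(N,m)-D)/\log m$ converges when $N/m\to\lambda\ne1$. The third is to close the logarithmic gap between the two conditions in Theorem 3.1(ii).

## 6 Appendix

Here we prove Proposition 3.2 and the lemma used in Proposition 3.3.

**Proof of Proposition 3.2.** Let $A\in M_{\rho,\pi}$, and let the columns of $U$ and $U'$ be bases of the left and right kernels of $T(A-\Xi)$. The tangent space of $V_\rho+\Xi$ at $A$ is the kernel of the map
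$$Y\longmapsto U^TT(Y)U'\in\mathbb R^{\ell\times k}.\tag{6.1}$$
So (G-1) says that (6.1) maps $X_\pi$ onto $\mathbb R^{\ell\times k}$. The $r$th row of $Y$ contributes a fixed column vector times a row vector in $\mathbb R^k$. The latter depends linearly on that row and vanishes when the row is constant. Hence the $r$th row contributes at most $\min(|\pi_r|-1,k)$ dimensions. This proves (a).

For (b) and (c) we use the multihomogeneous Bézout theorem (Morgan and Sommese (1987)). Suppose the unknowns of a square polynomial system are divided into groups of sizes $n_j$, and equation $i$ has degree at most $d_{ij}$ in group $j$. Then the number of isolated complex solutions is at most the coefficient of $\prod_jt_j^{n_j}$ in $\prod_i\sum_jd_{ij}t_j$.

Let $y\in\mathbb R^z$ be orthonormal coordinates on $X_\pi$, so that $f=\|y-y_0\|^2/2$ up to a constant. Let $B(y)$ be $T(A-\Xi)$ or its transpose, chosen to have $\rho+\delta$ columns. Its entries are affine in $y$. Take any finite set of critical points. After multiplying $B$ on the right by a generic invertible matrix, we can write $B=(B_1,B_2)$, where the $\rho$ columns of $B_1$ are independent at all these points.

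Near them, $M_{\rho,\pi}$ is the diffeomorphic image, under $(y,W)\mapsto y$, of the zero set of
$$F(y,W)=B_1(y)W-B_2(y),\qquad W\in\mathbb R^{\rho\times\delta}.$$
The differential of $F$ is onto. Indeed, varying $W$ gives every matrix whose columns lie in the column space of $B_1$. Modulo these matrices, varying $y$ gives the surjection (6.1) or its transpose.

Each critical point therefore extends to a solution of the Lagrange system
$$F(y,W)=0,\qquad B_1(y)^T\Lambda=0,\qquad y-y_0=\nabla_y\langle\Lambda,F(y,W)\rangle.$$
The three parts have $\rho\delta+k\ell$, $\rho\delta$ and $z$ equations. The unknowns $y$, $W$ and $\Lambda$ have $z$, $\rho\delta$ and $\rho\delta+k\ell$ entries. Up to order and signs, the Jacobian is the bordered Hessian, which is nonsingular by (G-2) and the surjectivity of $dF$. So these solutions are isolated over $\mathbb C$. Note that $\nabla_y\langle\Lambda,F\rangle$ does not involve $y$.

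With the two groups $(y,\Lambda)$ and $W$, the three parts have degrees $(1,1)$, $(2,0)$ and $(1,1)$. This gives (b).

With the three groups $y$, $W$ and $\Lambda$, the bound is the coefficient of $x^zw^{\rho\delta}\lambda^{\rho\delta+k\ell}$ in
$$(x+w)^{\rho\delta+k\ell}(x+\lambda)^{\rho\delta}(x+w+\lambda)^z.$$
All coefficients are nonnegative. Evaluating at $\lambda=1$ and any $x,w>0$, we find
$$\nu_\rho(\pi)\le(x+w)^{k\ell}\{(1+x/w)(1+x)\}^{\rho\delta}\Big(1+\frac{1+w}{x}\Big)^z.$$
Taking $w=1/4$ gives (c). **Q.E.D.**

**Lemma 6.1.** *Fix $\varepsilon>0$. If $g\ge(1+\varepsilon)m/\log m$, then whp the indicator vectors of the cycles of $g$ independent uniform permutations of $[m]$ span $\mathbb R^m$.*

**Proof.** Choose $\gamma>0$ with $(1+\varepsilon/2)(1-2\gamma)>1$. Call a cycle *medium* if its length lies in $[m^\gamma,m^{1-\gamma}]$. The expected number of cycles of length $j$ in a permutation is $1/j$. So the number of its medium cycles has mean $(1-2\gamma+o(1))\log m$, and its second moment is $O(\log^2m)$.

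By Chebyshev's inequality, whp the first $\lceil(1+\varepsilon/2)m/\log m\rceil$ permutations have at least $m$ medium cycles in all. By (2.3) with $N=1$ and $s=2$, whp none of them has more than $\log^2m$ cycles. Condition on cycle types with these properties, and reveal $m$ medium cycles one at a time.

The next cycle, of length $b$ say, occupies a uniform $b$-subset of the set $R$ of letters not yet used in its permutation. Here $|R|\ge m-m^{1-\gamma}\log^2m$. Let $L$ be the span obtained so far. If $L$ has codimension at least $2m^{1-\gamma/2}$, then $L\cap\mathbb R^R$ has codimension $d\ge m^{1-\gamma/2}$ in $\mathbb R^R$.

We use an argument of Odlyzko (1988). On this subspace, some $d$ coordinates are determined by the others. So a vector of independent Bernoulli entries with mean $p=b/|R|\le1/2$ belongs to it with probability at most $(1-p)^d$. Such a vector has exactly $b$ ones with probability at least $1/(m+1)$, since $b$ is the mode. Therefore the next cycle fails to enlarge $L$ with probability at most $(m+1)\exp(-m^{\gamma/2})$. It follows that whp the codimension of $L$ falls below $2m^{1-\gamma/2}$.

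At least $\varepsilon m/(3\log m)$ permutations remain, which is of larger order than this codimension. It now suffices to show that each of them enlarges a given proper subspace $L$ with probability at least $1/4$.

Take $w\ne0$ orthogonal to $L$. If $w$ is constant, its sum over every cycle is nonzero. Otherwise choose $i,j$ with $w_i\ne w_j$. They lie in different cycles with probability $1/2$. Interchanging the labels $i$ and $j$ is an involution on this event, and a permutation and its image cannot both have all cycle sums of $w$ equal to zero. Hence some cycle lies outside $L$ with probability at least $1/4$. **Q.E.D.**
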